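# Rank Refinement Takes Θ(n)^{n/2} Rounds: The Worst-Case Rate of Convergence for Monotonic Set Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank refinement repeatedly sorts $n$ nodes by scores that depend monotonically on the set of nodes ranked ahead. Yadav and Rajkumar proved that it always reaches a stable ranking, and left its rate of convergence open. We determine the worst-case number of rounds up to a factor $2^{O(n)}$: it is $O((2n/e)^{n/2})$ and, for large $n$, at least $(n/153)^{n/2}$. Thus a run can visit roughly the square root of the number of all rankings, and no more. The slow instances are explicit and have integer scores of size at most $n^2$. We also show that predicting the output is PSPACE-complete, and we extend convergence to a class of order-dependent scores that contains those of IMRank and DAIM.

## 1 INTRODUCTION

We study ranking problems in which the worth of a node depends on the nodes placed ahead of it. In influence maximization, for example, a seed is worth less once other seeds already reach its audience. A simple procedure for such problems is to score every node against the current ranking, sort by these scores, and repeat. Yadav and Rajkumar [6] call this *rank refinement*. Their main theorem says that the procedure stops whenever the scores come from monotonic set functions. The proof excludes cycles, so the only bound it gives is $n!-1$, and they list the rate of convergence as future work. This raises the question: *how many rounds can rank refinement take when nothing beyond monotonicity is assumed?*

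One might expect the answer $2^{O(n)}$, since an instance is described by $n2^n$ numbers. We show that it is $(n!)^{1/2+o(1)}$. The upper bound holds because the ranking makes irreversible progress at both of its ends. The lower bound takes most of the work. We build an instance in which the two halves of the ranking are mirror images that drive each other through a depth-first search over orderings.

### 1.1 Summary of Contributions

1. We replace finite termination by the bound $2\,n!/\lceil n/2\rceil!$, which also holds when each round sorts only partially (Theorem 4.3(a)).
2. We show that this bound is tight up to a factor $2^{O(n)}$ (Theorem 4.3(b)).
3. We show that deciding which node ends up first is PSPACE-complete (Theorem 6.2).
4. We prove convergence under a weaker, one-sided hypothesis that covers IMRank and DAIM (Theorem 4.4 and Corollary 7.1).

## 2 RELATED WORK

The closest work is [6, Theorem 4.4]. Its proof examines the last position at which the rankings of a supposed cycle differ. Our upper bound turns this idea into a potential function and applies it at both ends of the ranking. We know of no earlier quantitative analysis of the general procedure.

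The iteration originates with the IMRank algorithm of Cheng et al. [1]. They prove convergence when the scores are exact marginal gains of a submodular influence function. For their faster last-to-first scores, they support convergence by experiments. Section 7 returns to both cases.

**Slow dynamics elsewhere:** Peserico and Pretto [4] show that HITS can need exponentially many iterations to converge in rank. Monotone Boolean networks can have exponentially long trajectories [2, 3]. We borrow two standard devices from that literature: pairing each variable with a negated twin, and prescribing a monotone function freely on an antichain. Those constructions do not apply directly, since a node in a ranking sees only which nodes precede it, and $n$ Boolean variables have only $2^n$ states.

## 3 PRELIMINARIES

Let $[n]=\{1,\dots,n\}$. A *list* is a possibly empty sequence of distinct elements. Juxtaposition denotes concatenation, and a list used as a set stands for the set of its entries. A *ranking* $\sigma$ is a list of all of $[n]$, best node first, and $B^\sigma(i)$ is the set of nodes before $i$. As in [6], a set function $f$ is *monotonic* if $E\subseteq E_1$ implies $f(E)\ge f(E_1)$.

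### 3.1 The RR-Generic Algorithm

The input consists of monotonic functions $f_1,\dots,f_n:2^{[n]}\to\mathbb R_+$ and a ranking $\sigma_0$. Under a ranking $\sigma$, node $i$ has score $\mathbf s^\sigma(i)=f_i(B^\sigma(i))$. A round produces $\sigma_{t+1}$ by sorting in decreasing order of $\mathbf s^{\sigma_t}$, with ties going to the smaller label. Equivalently, it sorts in decreasing lexicographic order of the *keys*
$$\kappa^{\sigma_t}(i)=(\mathbf s^{\sigma_t}(i),-i).$$
The algorithm stops when $\sigma_{t+1}=\sigma_t$. Let $T(n)$ be the maximum, over all inputs on $n$ nodes, of the number of rounds that change the ranking. Adding a common constant to the $f_i$ does not affect the run, so we allow negative scores in constructions.

## 4 RATE OF CONVERGENCE OF RANK REFINEMENT

We first isolate the properties used in the upper bound. A *scoring rule* assigns a vector $\mathbf s^\sigma\in\mathbb R^n$, and hence keys, to every ranking $\sigma$.

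**Definition 4.1.** A scoring rule is *bottom-monotonic* if $\mathbf s^\sigma(i)\le \mathbf s^\rho(i)$ whenever, for some list $\omega$, the ranking $\sigma$ ends with $i\omega$ and $\rho$ ends with $\omega$. It is *top-monotonic* if $\mathbf s^\sigma(i)\ge \mathbf s^\rho(i)$ whenever $\sigma$ begins with $\omega i$ and $\rho$ begins with $\omega$.

**Definition 4.2.** A ranking $\rho$ *refines* $\sigma$ if $\kappa^\sigma(a)>\kappa^\sigma(b)$ whenever $a$ is after $b$ in $\sigma$ and before $b$ in $\rho$.

A round of RR-Generic is a refinement, and so is a swap of two adjacent nodes whose keys are out of order. Our main result is the following.

**Theorem 4.3.**

*(a) For every $n\ge2$,*
$$T(n)\le \frac{n!}{\lceil n/2\rceil!}+\frac{n!}{(\lfloor n/2\rfloor+1)!}-2=O\big((2n/e)^{n/2}\big).$$
*The same bound holds for the number of changes along any sequence of refinements under monotonic set functions.*

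*(b) For every $n\ge26$, with $d=\lfloor (n-2)/8\rfloor$,*
$$T(n)\ge \big(d!/7^d\big)^4,$$
*which is at least $(n/153)^{n/2}$ for all large $n$. This is witnessed by polynomial-time computable functions with values in $\{0,1,\dots,n^2\}$.*

*In particular, $T(n)^{1/n}=\Theta(\sqrt n)$ and $T(n)=(n!)^{1/2+o(1)}$.*

Part (b) is proved in Sections 5 and 6. Part (a) follows from a one-sided statement.

**Theorem 4.4.** *Under a bottom-monotonic rule, the list of the last $k$ nodes changes at most $n!/(n-k)!-1$ times along any sequence of refinements. Under a top-monotonic rule, the same holds for the first $k$ nodes. In either case, repeated sorting converges.*

*Proof.* Consider a bottom-monotonic rule. If two rankings both end with $i\omega$, applying the definition in both directions shows that they give $i$ the same score. So the vector $\Psi$ of the keys of the last $k$ nodes, read from the bottom, depends only on the list of those nodes.

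Suppose that $\rho$ refines $\sigma$ and changes this list. Then $\sigma$ ends with $a\omega$ and $\rho$ ends with $b\omega$, where $a\ne b$ and $|\omega|<k$. Node $a$ has overtaken $b$, so
$$\kappa^\sigma(a)>\kappa^\sigma(b)\ge\kappa^\rho(b).$$
Hence $\Psi$ strictly decreases in lexicographic order, and none of the $n!/(n-k)!$ possible lists recurs.

For a top-monotonic rule, let $\sigma$ begin with $\omega a$ and $\rho$ with $\omega b$. Then $\kappa^\rho(b)\ge\kappa^\sigma(b)>\kappa^\sigma(a)$, so the keys read from the top increase lexicographically. Taking $k=n$ gives convergence. □

*Proof of Theorem 4.3(a).* If $\sigma$ ends with $i\omega$ and $\rho$ ends with $\omega$, then $B^\rho(i)\subseteq B^\sigma(i)$. If $\sigma$ begins with $\omega i$ and $\rho$ begins with $\omega$, then $B^\sigma(i)\subseteq B^\rho(i)$. Monotonic set functions therefore give a rule that is both bottom- and top-monotonic.

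Every change of ranking affects at least two positions, so it changes the first $\lfloor n/2\rfloor$ nodes or the last $\lceil n/2\rceil-1$ nodes. Add the two bounds of Theorem 4.4. Stirling's formula gives the asymptotic form. □

## 5 STACK PROGRAMS: A SOURCE OF MONOTONIC FUNCTIONS

In this section we describe a simple machine that RR-Generic can simulate. The machine holds a list. In each move it inserts one element and deletes the elements behind it.

**Definition 5.1.** A *stack program* on the *tokens* $X=[m]$ consists of

- monotonic functions $p_x:2^X\to\{1,2,\dots\}$ for $x\in X$;
- integer thresholds $\theta_0>\theta_1>\dots>\theta_m\ge2$;
- a partial map $\mathrm{next}$ on $2^X$, with $\mathrm{next}(A)\in X\setminus(A\cup\{1\})$.

The *priority* of $x$ in a list is $p_x(B)$, where $B$ is the set of its predecessors. A list $\tau$ is *settled* if $1\notin\tau$, $|\tau|\le m-3$, and its priorities strictly decrease and all exceed $\theta_{|\tau|}$.

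No monotonicity is required of $\mathrm{next}$.

**Definition 5.2.** Let $\alpha\beta$ and $\alpha x$ be settled lists with $|\beta|\le2$ and $x=\mathrm{next}(A)$, where $A$ is the set of $\alpha\beta$. We call $\alpha\beta\to\alpha x$ a *move* if

- **(M1)** $p_x(A)$ exceeds $\theta_{|A|}$ and the priority in $\alpha\beta$ of every token of $\beta$;
- **(M2)** $p_z(\alpha x)\le\theta_{|A|+1}-2$ for every $z\in\beta$.

**Theorem 5.3.** *If a stack program on $m$ tokens makes $N$ consecutive moves from the empty list, then some input of RR-Generic on $2m$ nodes changes its ranking at least $N$ times.*

*Proof.* **The functions.** For $z\in[2m]$, let $z'=2m+1-z$ be its *twin*. For $E\subseteq[2m]$, put
$$L=E\cap X,\qquad U=\{z\in X: z'\notin E\}.$$
Say that $E$ *calls* the token $x$ if $|E|\le m-3$, or if some $C$ satisfies
$$L\subseteq C\subseteq U,\qquad \mathrm{next}(C)=x,\qquad p_x(C)>\theta_{|C|}.$$
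For $x\in X$, define
$$f_x(E)=\begin{cases}p_x(L)&\text{if $E$ calls $x$},\\ -\theta_{|U|}+\mathbb 1[\mathrm{next}(U)=x]&\text{otherwise,}\end{cases}\tag{1}$$
$$f_{x'}(E)=-f_x\big(\{z':z\in[2m]\setminus E,\ z\ne x'\}\big).$$
The indicator is zero when $\mathrm{next}(U)$ is undefined.

When $E$ grows, $L$ grows and $U$ shrinks, so a call can only be lost. The first line of (1) is positive and monotonic. The second is negative, and it is monotonic because the thresholds are distinct integers. Thus $f_x$ is monotonic. So is $f_{x'}$, since complementation and negation both reverse order.

**Symmetry.** For a list $\tau$, let $\bar\tau$ be the list of its twins in reverse order. Call a ranking *symmetric* if $\bar\sigma=\sigma$. In such a ranking, the twins of the nodes after $x'$ are exactly the nodes before $x$, so twins have opposite scores. Passing to twins also reverses the order of labels. Hence the next ranking is again symmetric, and its upper half consists of the nodes of positive score.

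For lists $\tau,\gamma,\eta$ that partition $X$, with $|\tau|\le m-2$ and $|\gamma|\le2$, consider the symmetric ranking
$$\langle\tau,\gamma,\eta\rangle=\tau\;\bar\eta\;\gamma\;\bar\gamma\;\eta\;\bar\tau .$$
Taking $E$ to be the before set of a token in this ranking gives three facts.

- A token of $\tau$ has $|E|\le m-3$. Its score is its priority in $\tau$.
- A token of $\eta$ has $|E|\ge m$ and $U=\tau$. Its set $L$ consists of $\tau$, $\gamma$ and its predecessors in $\eta$. So it can be called only if $\gamma$ is empty, it is first in $\eta$, and it equals $\mathrm{next}(\tau)$.
- A token of $\gamma$ has $|E|\ge m-2$, $L\supseteq\tau$ and $U=\tau\cup\gamma$.

**Simulating a move.** Let $\alpha\beta\to\alpha x$ be a move, and let the current ranking be $\langle\alpha\beta,\emptyset,\eta\rangle$, with $\eta$ in any order. We follow at most four rounds.

1. If $x$ is already first in $\eta$, skip this step. Otherwise no token of $\eta$ is called. Token $x$ scores $1-\theta_{|A|}$ and the others score $-\theta_{|A|}$. Since $\alpha\beta$ is settled, the next ranking has the form $\langle\alpha\beta,\emptyset,x\eta_1\rangle$.

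2. Now $x$ is called, by (M1), and scores $p_x(A)$. As $p_x(A)\le p_x(\alpha)$ and $\alpha x$ is settled, this is below every priority of $\alpha$. By (M1), the next ranking is $\langle\alpha x\beta,\emptyset,\eta_2\rangle$. The tokens of $\eta_2$ were tied, so $\eta_2$ begins with token $1$. If $\beta$ is empty, the move is complete.

3. Token $1$ is never a value of $\mathrm{next}$, so no token of $\eta_2$ is called. Their twins score $\theta_{|A|+1}$ or $\theta_{|A|+1}-1$. The tokens of $\alpha x$ have decreasing scores above $\theta_{|\alpha x|}\ge\theta_{|A|+1}$. By (M2) and monotonicity, those of $\beta$ have positive scores at most $\theta_{|A|+1}-2$. The next ranking is $\langle\alpha x,\gamma,\eta_3\rangle$, where $\gamma$ is an ordering of $\beta$.

4. No token of $\eta_3$ is called, as $\gamma$ is nonempty. For $z\in\gamma$ and $L\subseteq C\subseteq U$, condition (M2) gives $p_z(C)\le p_z(\alpha x)<\theta_{|A|+1}\le\theta_{|C|}$. So $z$ is not called either. All tokens outside $\alpha x$ thus score in $[-\theta_{|\alpha x|},-1]$, and the next ranking is $\langle\alpha x,\emptyset,\eta_4\rangle$.

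Start from $\langle\emptyset,\emptyset,1\,2\cdots m\rangle$. Each move is simulated in turn, and its step 2 changes the ranking. □

**Remark 5.4.** We have $|U|-|L|=m-|E|$, so evaluating (1) requires examining at most four sets $C$. The functions are therefore polynomial-time computable whenever the program is.

### 5.1 Programs with Levels

Our programs share one form. Fix integers $d\ge1$ and $K\le m-3$. Each *level* $k\in[K]$ has a set $X_k\subseteq X\setminus\{1\}$ of tokens, with $X_k\cap X_\ell=\emptyset$ when $0<|k-\ell|<4$. Each $x\in X_k$ has a *grade* $g_k(x)\in[d]$ and a set $D_k(x)\subseteq X$ of *evictors*. Put
$$h(k)=(d+2)(m+2-k),\qquad \theta_a=h(a+1),\qquad \mathrm{val}_k(x)=h(k)+g_k(x),$$
$$p_x(B)=\max\Big(\{1\}\cup\{\mathrm{val}_k(x): x\in X_k,\ |B|\le k+1,\ B\cap D_k(x)=\emptyset\}\Big).$$
These functions are monotonic. Every value at level $k$ exceeds every value at level $k+1$.

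Consider a list of length at most $m-3$ in which each token is assigned one of its levels. Values and evictors refer to the assigned levels. The list is *proper* if the token in position $i$ has level $i$ or $i-1$, no token is preceded by one of its evictors, and the values strictly decrease.

**Lemma 5.5.** *Proper lists are settled. Moreover, let $\alpha\beta$ and $\alpha x$ be proper, let $A$ be the set of $\alpha\beta$, and let $x=\mathrm{next}(A)$ have level $k$. Suppose that $|A|\le k+1$, that $A$ contains no evictor of $x$, and that every token of $\beta$ has smaller value than $x$ and has $x$ as an evictor. Then $\alpha\beta\to\alpha x$ is a move.*

*Proof.* Let $z\in X_\ell$ and $|B|\ge\ell-1$. Any earlier level of $z$ is at most $\ell-4$, and so does not contribute to $p_z(B)$. Any later level is at least $\ell+4$. Hence
$$p_z(B)=\mathrm{val}_\ell(z)\quad\text{if } |B|\le \ell+1\text{ and }B\cap D_\ell(z)=\emptyset,\tag{2}$$
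$$p_z(B)\le h(\ell+4)+d=\theta_{\ell+2}-2\quad\text{if }B\cap D_\ell(z)\neq\emptyset.\tag{3}$$
By (2), the priorities in a proper list $\tau$ equal the values. These exceed $h(|\tau|)>\theta_{|\tau|}$, so $\tau$ is settled.

Since $\alpha x$ is proper, $|\alpha|\ge k-1$, and thus $|\beta|\le2$. By (2),
$$p_x(A)=\mathrm{val}_k(x)>\theta_{k-1}\ge\theta_{|A|},$$
and (M1) follows. Let $z\in\beta$ have level $\ell$. Its value forces $\ell\ge k$, and its position forces $\ell\le|\alpha|+2$. So (3) applies to $B=\alpha x$. As $|A|+1\le\ell+2$, this gives (M2). □

## 6 A SLOW INSTANCE

We now construct a program that enumerates $\Theta(m)^m$ lists by depth-first search. There are two obstacles.

First, $\mathrm{next}$ sees only a set, so on backtracking it does not know which token was placed last. We recover this token with *probes* of increasing value, continuing until one of them overtakes and evicts it.

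Second, reserving a constant fraction of the tokens as probes would lower the exponent. We therefore reuse the probes of early levels as ordinary entries at later levels.

### 6.1 The Program

Let $d\ge3$, $m=4d+1$ and $K=4(d-2)$. Split $X\setminus\{1\}$ into four *tracks* of $d$ tokens each. Track $c\in[4]$ serves the $d-2$ levels $c,c+4,c+8,\dots$.

Cut each track into *pools* as follows. While $a\ge3$ tokens remain, remove the first $r=\lfloor a/3\rfloor$ of them as a pool, which serves the next $r$ levels of the track. The following $2r$ tokens are the *helpers* of these levels, and they are not removed. Exactly two tokens remain at the end, so the pools serve exactly the levels of the track.

For a level $k$ whose pool has size $r$, name the pool $y^k_1,\dots,y^k_r$. Name the helpers $u^k_1,\dots,u^k_r$ and $v^k_1,\dots,v^k_r$; the latter are the probes. These $3r$ tokens form $X_k$. Their grades and evictors are as follows, with nonexistent tokens omitted.

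| Token | Grade | Evictors |
|---|---|---|
| $u^k_j$ | $3j-2$ | $y^k_j$ |
| $y^k_j$ | $3j-1$ | $v^k_j$ |
| $v^k_j$ | $3j$ | $v^k_{j+1}$, $v^{k-1}_1$, and all $u^k_i$ |

To define $\mathrm{next}(A)$, let $a=|A|$, and let $H$ be the set of helpers of levels $a-1$ and $a$ that lie in $A$. These two levels use different tracks, so the following cases are exclusive.

- If $H=\emptyset$ and $a<K$, take $y^{a+1}_j$ for the least $j$ with $y^{a+1}_j\notin A$.
- If $H=\emptyset$ and $a=K$, take $v^K_1$.
- If $H=\{v^{a-1}_j\}$, take $v^{a-1}_{j+1}$.
- If $H=\{v^a_j\}$, take $u^a_i$ for the least $i>j$ with $y^a_i\notin A$. If there is no such $i$, take $v^{a-1}_1$.
- If $H=\{u^a_j\}$, take $y^a_j$.

In all other cases, or if the prescribed token does not exist or lies in $A$, the map is undefined.

A *word* is a list $w_1\cdots w_k$ in which each $w_i$ belongs to the pool of level $i$. A pool of size $r$ serves $r$ levels, so every word of length less than $K$ can be extended. The helpers of level $k$ lie outside all pools that serve levels up to $k+3$. Consequently,
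$$\text{a word of length at most $k+3$ contains no helper of level $k$.}\tag{4}$$

**Lemma 6.1.** *Starting from the empty list, the program makes a sequence of moves that visits every word of length $K$.*

*Proof.* We use four kinds of lists, in which $w$ is a word and $w_i$ has level $i$:

1. $w$ alone;
2. $w\,v^k_j$, where $|w|=k$ and $w_k=y^k_i$ with $i>j$;
3. $w\,v^k_j$, where $|w|=k-1$;
4. $w\,u^k_j$, where $|w|=k-1$ and $y^k_j\notin w$.

By (4) and the table of grades, all four are proper. Also by (4), $H$ is empty for the first kind and consists of the last token for the others. That token has level $a-1$ for the second kind and level $a$ for the third and fourth.

Whenever $\mathrm{next}$ is defined on such a list, it therefore gives one of the following steps. In this table $|w|=k-1$ and the superscript $k$ is omitted.

| $\alpha$ | $\beta$ | $x$ | Condition |
|---|---|---|---|
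| $w$ | empty | $y_j$ | $y_j\notin w$ |
| $w$ | $v_j$ | $u_i$ | $i>j$ and $y_i\notin w$ |
| $w$ | $u_j$ | $y_j$ | $y_j\notin w$ |
| $w\,y_i$ | $\zeta$ | $v_j$ | $j<i$ |
| $w$ | $y_i\,\zeta$ | $v_j$ | $j=i$ |

Here $\zeta=v_{j-1}$ if $j>1$. If $j=1$, then $\zeta$ is a probe of level $k+1$ when $k<K$, and is empty when $k=K$. By (4), a prescribed helper never already lies in the list.

We check Lemma 5.5 for each row. The list $\alpha x$ is again of one of the four kinds, and $|\alpha\beta|\le k+1$. Every token of $\beta$ has smaller value than $x$ and has $x$ as an evictor. By (4) and the last column, the word part of $\alpha\beta$ contains no evictor of $x$. The final helper, if there is one, is not an evictor of $x$ either. For a helper of level $k$ this is read from the table of evictors, and a helper of level $k+1$ lies on a different track from all evictors of $x$. So every row is a move.

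We now claim that from any word $w\,y^k_i$ of length $k\ge1$, the program visits all its extensions of length $K$ and then reaches $w\,v^k_i$. We use downward induction on $k$.

For $k=K$, the program inserts $v^K_1,\dots,v^K_i$ in turn, and the last two rows of the table give the claim.

For $k<K$, put $\hat w=w\,y^k_i$. The program first appends the unused token $y^{k+1}_j$ of least index. By induction, it visits all full extensions of $\hat w\,y^{k+1}_j$ and reaches $\hat w\,v^{k+1}_j$. If $l$ is the next unused index, it passes through $\hat w\,u^{k+1}_l$ to $\hat w\,y^{k+1}_l$, and the induction hypothesis applies again. When no larger unused index remains, it inserts $v^k_1,\dots,v^k_i$ in turn and reaches $w\,v^k_i$. This proves the claim.

The same loop over unused indices, with $\hat w$ empty, proves the lemma. □

### 6.2 Length of the Run

*Proof of Theorem 4.3(b).* The number of words of length $K$ is $G(d)^4$, where
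$$G(2)=1,\qquad G(a)=r!\,G(a-r)\quad\text{for } a\ge3,\ r=\lfloor a/3\rfloor.$$
We have $\binom ar\le\binom{3r+2}r\le7^r$. Indeed, the middle term is $1$ at $r=0$, and increasing $r$ by one multiplies it by
$$\frac{3(3r+5)(3r+4)}{(2r+4)(2r+3)}<\frac{27}4.$$
Induction now gives $G(a)\ge r!\,(a-r)!/7^{a-r}\ge a!/7^a$. By Lemma 6.1 and Theorem 5.3, there is an input on $2m=8d+2\le n$ nodes with at least $(d!/7^d)^4$ changes.

Its scores have absolute value less than $h(0)=(d+2)(4d+3)$. Adding $h(0)$ makes them positive integers at most $2h(0)\le(8d+2)^2$. Add $n-2m$ further nodes of constant score $0$, placed last in label order and ignored by the other functions. They do not affect the run. Remark 5.4 gives polynomial-time computability.

Finally, $d!\ge(d/e)^d$ gives
$$(d!/7^d)^4\ge\big(n/(56e)\big)^{n/2}\,n^{-O(1)},$$
and $56e<153$. □

### 6.3 Computational Complexity

Finding *some* stable ranking is easy: repeatedly append the remaining node with the largest key given the nodes already placed. This is the greedy argument of [1, Theorem 1]. Finding the ranking that RR-Generic outputs is much harder.

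**Theorem 6.2.** *Given circuits promised to compute monotonic set functions, an initial ranking and a node, deciding whether RR-Generic outputs a ranking with that node first is PSPACE-complete.*

*Proof.* Direct simulation uses polynomial space. For hardness we reduce from evaluating a prenex quantified Boolean formula with $q\ge1$ variables, which is PSPACE-complete [5].

Use Section 5.1 with $d=6$, $K=q+1$, $m=6q+5$ and pairwise disjoint levels. In increasing order of grade, level $k$ has *bit tokens* $0_k,1_k$ (for $k\le q$), followed by four *result tokens* $R_k^{b,c}$ with $b,c\in\{0,1\}$. A bit token is evicted by the higher-graded tokens of its level. The token $R_{k+1}^{b,c}$ has the same evictors as the level-$k$ token for the bit $b$. Result tokens of level $1$ have no evictors.

Write $b_k$ for a bit and also for its level-$k$ token, and put $b_0=0$. The lists $b_1\cdots b_k$ and $b_1\cdots b_kR_{k+1}^{b_k,c}$ are proper and are determined by their sets. Define $\mathrm{next}$ on these sets only.

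- On $b_1\cdots b_k$, take $0_{k+1}$ if $k<q$. If $k=q$, take $R_{q+1}^{b_q,c}$, where $c$ is the value of the quantifier-free part. Here $\beta$ is empty.
- On $b_1\cdots b_kR_{k+1}^{b_k,c}$ with $k\ge1$, take $1_k$ if $b_k=0$ and $c$ does not decide the $k$-th quantifier. Otherwise take $R_k^{b_{k-1},c}$. Here $\beta$ consists of the last two tokens.

In each case the current list contains no evictor of the new token. In the second case, the new token has level $k$ and a higher grade than $b_k$. It therefore exceeds both tokens of $\beta$ in value and is an evictor of both. Lemma 5.5 shows that all these steps are moves.

Inductively, the bit $c$ in $b_1\cdots b_kR_{k+1}^{b_k,c}$ is the value of the formula with its first $k$ variables fixed to $b_1,\dots,b_k$. The program is the usual depth-first evaluation, and it ends at the list $R_1^{0,c}$, where $c$ is the value of the whole formula. There $\mathrm{next}$ is undefined, so the ranking of Theorem 5.3 keeps the form $\langle R_1^{0,c},\emptyset,\eta\rangle$. Thus $R_1^{0,1}$ ends up first exactly when the formula is true. By Remark 5.4, the circuits can be built in polynomial time. □

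## 7 IMRANK AND DAIM: CONSEQUENCES

**Exact marginal gains.** Let $f_i(E)=I(E\cup\{i\})-I(E)$ for a nondecreasing submodular function $I$. Subtracting $\varepsilon\sum_{i\in S}i$ from $I(S)$, for small $\varepsilon>0$, removes ties without changing the run. If a round changes the top-$k$ set from $S$ to $S_1$, the argument of [1, Theorem 2] gives
$$I(S_1)-I(\emptyset)\ \ge\ \sum_{i\in S_1}\mathbf s^\sigma(i)\ >\ \sum_{i\in S}\mathbf s^\sigma(i)\ =\ I(S)-I(\emptyset).$$
No top-$k$ set recurs, so there are at most $2^n-n-1$ changes. Theorem 4.3(b) thus shows that submodularity, although unnecessary for convergence, makes a superexponential difference to the worst-case rate.

**Last-to-first scores.** The scores used in practice by IMRank, and by the diversity-aware variant DAIM of [6], also depend on the order of the nodes. In [6] they are treated through Corollary 4.5, which lets $f_i$ depend on the current ranking as well as on $E$. That corollary needs a further hypothesis. If the score of a node is its current position, then the score is constant in $E$, yet every round reverses the ranking. Bottom-monotonicity is a sufficient replacement.

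**Corollary 7.1.** *With ties broken by label, IMRank with last-to-first allocation and DAIM($\lambda$), for every $\lambda\in[0,1]$, converge on every graph. They change the list of the last $k$ nodes fewer than $n^k$ times.*

*Proof.* Let $P_{ij}$ be the probability that $i$ influences $j$. Every node starts with score $1$, and the nodes take turns from last to first. On the turn of $j$, each node $i$ before $j$, in ranking order, takes a fraction $P_{ij}$ of what $j$ still holds. The amount that $i$ holds at the start of its own turn is therefore
$$M_i=1+\sum_{j\text{ after }i}M_jP_{ij}\prod_{l\in B^\sigma(i)}(1-P_{lj}).\tag{5}$$
It keeps the fraction $\mathbf r_i=\prod_{l\in B^\sigma(i)}(1-P_{li})$. Both algorithms score $i$ by a fixed nonnegative combination of $\mathbf r_i$ and $\mathbf r_i(M_i-1)$.

Let $\sigma$ end with $i\omega$ and $\rho$ end with $\omega$. By (5) and induction from the last node, each $M_j$ with $j\in\omega$ is the same under both rankings. Since $B^\rho(i)\subseteq B^\sigma(i)$, passing from $\sigma$ to $\rho$ does not decrease $\mathbf r_i$ or any term of (5) with $j\in\omega$. The additional terms are nonnegative. So the rule is bottom-monotonic, and Theorem 4.4 applies. □

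## 8 CONCLUSION

We showed that rank refinement of monotonic set functions takes $\Theta(n)^{n/2}$ rounds in the worst case, which sharpens finite convergence to a rate with the optimal exponent. The same simulation shows that the output is PSPACE-complete to predict.

Two questions remain. Our bounds place $T(n)^{2/n}/n$ asymptotically between $1/(56e)$ and $2/e$, and we do not know whether it has a limit. Also, our slow instances are not built from graphs, so the worst-case rate of IMRank and DAIM themselves is still open.
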